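# Distributed Online Classification When the Classifiers Learn From the Data Routed to Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed classification systems use the context of an instance to decide which classifier will label it. When the classifiers learn online, this decision also determines what each of them learns. We study regret with respect to the best *specialization*: the best division of the contexts among the classifiers, together with the best model for each share. Each of $M$ classifiers is a black box that fits one of at most $n$ private models to its training data. For fixed $M$, and a wide range of $n$ and of finite context sets, we prove that the minimax regret is $\Theta(T\log n/\log T)$ if classifiers can be reset and $\Theta(T\log n/\log\log T)$ if they cannot. Hölder continuity in the context changes only the power of the logarithm. Hence the polynomial rates known for accuracies that do not depend on the routing are unattainable. When $M$ passes a threshold, the regret per slot jumps to its square root.

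## I. Introduction

Network monitoring, surveillance and medical screening produce streams that no single classifier labels well. Systems for these tasks keep several classifiers, often at different sites, and choose among them using a context such as the origin of the data. Tekin and van der Schaar [1] modeled this choice as a cooperative contextual bandit problem. Noting that classifiers are often deployed untrained, they covered classifiers that learn online by treating time as a further context. For a $d$-dimensional context and Hölder exponent $\alpha$, they obtained regret $\tilde O(T^{(2\alpha+d+1)/(3\alpha+d+1)})$ [1, Theorem 2].

That result takes each accuracy to be a given function of context and time. But a learning classifier fits the data it is sent, so its accuracy in one context depends on which other contexts are routed to it. This dependence lets classifiers become specialists, and it is the premise of mixtures of experts [7]. We ask how fast a learner that controls only the flow of data can find the best specialization.

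Let $\Lambda=\log T$ if classifiers can be reset, let $\Lambda=\log\log T$ if they cannot, and put $\ell=(\log n)/\Lambda$. Table I gives our answer.

| Contexts | Few classifiers ($M\ell\le c_0$) | Many classifiers ($M\ell\ge c_1$) |
|---|---|---|
| Finite set, of size between $2056\Lambda$ and $T^{1/8}$ | $\ell$ | $\sqrt\ell$ |
| $[0,1]^d$, Hölder accuracies | $\ell\,\Lambda^{-\alpha/d}$ | $\sqrt\ell\,\Lambda^{-\alpha/d}$ |

*Table I. Minimax regret per slot for $\Lambda^3\le n\le e^\Lambda$, with absolute constants $c_0,c_1$.*

Every entry is a lower bound up to a constant. Our upper bounds match within a factor $O(\log M)$ in the first row, and within a further factor $\log^{2\alpha/d}(M\Lambda)$ in the second.

The difficulty is that a valuable model may appear only under a training distribution that has never been tried. For fixed $M$, a classical sampling argument finds such a distribution, and an $\epsilon$-optimal specialization, in $n^{O(1/\epsilon^2)}$ trials. We show that the right number is $n^{\Theta(1/\epsilon)}$. The key is that any known model which nearly matches the missing model on its share must also predict where that share lies.

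Section II reviews earlier work and Section III defines the model. Section IV gives the algorithm and its analysis, Section V proves the lower bounds, and Section VI concludes.

## II. Related Work

Earlier work falls into two groups: choosing among learning agents, and optimizing a division of labor.

In [1], [2] a called learner keeps separate estimates for each region of the context space, so training in one region does not affect another. Methods that combine black-box learners [3], [4] compete with the best single learner. Hierarchical bandits [5], [6] compete with the best fixed path of choices. None of these benchmarks requires learners to settle on complementary models.

Mixtures of experts [7], learned expert pools [8] and clustered federated learning [9] do seek complementary models. Their algorithms have direct access to the models, and guarantees of optimality rely on conditions such as a good initialization [9] or a parametric generative model [10].

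Our benchmark is a segmentation problem in the sense of [11]. The weaker of our two upper bounds adapts the exhaustive sampling idea of [11], [12]. The benchmark is also the optimal welfare of a combinatorial auction with XOS valuations, whose items are contexts and whose bidders are classifiers. Exponential query bounds for multiplicative approximation with such valuations are known [13]–[15], and we borrow their device of a hidden clause. To our knowledge, the exponent $1/\epsilon$, its change with $M$, and the rates in Table I are new. Table II summarizes the comparison.

| | [1], [2] | [3]–[6] | [8]–[11] | This work |
|---|---|---|---|---|
| Black-box components | yes | yes | no | yes |
| Benchmark has complementary learned models | no | no | yes | yes |
| Regret bounds | yes | yes | no | upper and lower |

*Table II. Comparison with related work. The last row refers to the benchmark each line of work optimizes.*

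## III. Problem Formulation

We take the viewpoint of one learner, the *router*. It can call $M\ge2$ classifiers, which may belong to other learners. Instances $(x_t,s_t,y_t)$, consisting of a context, data and a label, are i.i.d. from an unknown law. The law of the context is $p$.

Classifier $k$ has a private set $\mathcal H_k$ of at most $n$ models, where $2\le n\le T$. A model earns reward 1 for a correct label and 0 otherwise. (The upper bounds hold for any rewards in $[0,1]$, including rescaled accuracy minus cost.) The *profile* $\pi_h(x)$ of model $h$ is its expected reward given context $x$.

Each classifier holds a training set, initially empty, and one current model. Slot $t$ proceeds as follows.

1. If resets are allowed, the router may empty any of the training sets.
2. The router sees $x_t$, picks a classifier, and decides whether this instance will be used for training.
3. The classifier's current model labels the instance, and the router sees the prediction and the true label. If the instance was marked for training, it joins that classifier's training set.

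The router's decisions depend only on the contexts, predictions and labels it has seen, and on its own randomness.

**Assumption 1.** A classifier changes its model only when its training set changes. With $m\ge1$ training instances, the average reward of its model on them is within $4\sqrt{(\log T)/m}$ of the best in $\mathcal H_k$.

**Assumption 2.** One of the following holds.

- **(F)** There are $S\le T^{1/8}$ contexts.
- **(H)** Contexts lie in $[0,1]^d$, and $|\pi_h(x)-\pi_h(x')|\le L\|x-x'\|^\alpha$ for all models, where $L>0$ and $0<\alpha\le1$.

Case (H) is the similarity assumption of [1]. The router knows $T,M,n$ and the parameters of Assumption 2.

Logarithms are natural, $f_+=\max(f,0)$, and $w[f]$ is the integral of $f$ under a measure $w$. Throughout, $T$ is sufficiently large. Implied constants are absolute, except that in case (H) they may depend on $L,\alpha,d$.

### A. Optimal Specialization with Complete Information

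The best expected reward per slot is
$$V^*=\max_{h_1\in\mathcal H_1,\dots,h_M\in\mathcal H_M}p\big[\max_k\pi_{h_k}\big].$$
A router that knows the corresponding partition of the contexts can approach $V^*$ without knowing the models. It simply trains each classifier on its own share.

### B. The Regret of Routing

With $r_t$ the reward in slot $t$, the regret is
$$R(T)=TV^*-E\sum_{t=1}^T r_t.$$
The minimax regret $R^*(T)$ is the least worst-case regret of a router over systems satisfying Assumptions 1 and 2.

If the router could select the models itself, Exp4 [20] would give regret $O(\sqrt{MnT(S\log M+M\log n)})$ in case (F). The slow rates below therefore come from having to select models through data.

## IV. A Probing Algorithm for Specialization

The algorithm *Probe and Specialize* (PaS) works with $S$ *cells*. These are the contexts in case (F) and small hypercubes in case (H). Profiles are averaged over each cell. The cells are collected into $N$ *groups*, and $\omega\le1$ bounds the variation of a profile within a group. Case (F) uses $N=\omega=1$. Given a target $\epsilon\le\omega$, set
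$$\eta=\epsilon/\omega,\qquad \tau=\epsilon/40,\qquad m=\lceil256\tau^{-2}\log T\rceil,\qquad Q=\lceil e^{\Lambda/2}\rceil.$$

PaS keeps a catalogue $\mathcal C_k$ of estimated profiles for each classifier.

> **PaS**
>
> 1. Let $\hat p$ be the empirical distribution of the cells in the first $T_0=\lceil S/\epsilon^2\rceil$ slots. Work on its support from now on.
> 2. Set $\mathcal C_k=\{\mathrm{Probe}(k,\hat p)\}$ for every $k$.
> 3. Repeat $Q$ times: obtain a test $(k,w)$ from Draw and let $\hat a=\mathrm{Probe}(k,w)$. Add $\hat a$ to $\mathcal C_k$ if $w[\hat a]>\max_{a\in\mathcal C_k}w[a]+2\tau$.
> 4. Choose $a_k\in\mathcal C_k$ attaining $V(\mathcal C):=\max\hat p[\max_k a_k]$. Assign each cell to a classifier with the largest $a_k$ there.
> 5. Probe each classifier that has a nonempty share, using $\hat p$ conditioned on that share. Then *exploit*: route by this assignment, with no further training.

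Instances that PaS does not need, and those in unseen cells, go to any classifier without training.

> **Probe$(k,w)$**
>
> *Training.* If resets are allowed, reset $k$ and let $m'=m$. Otherwise let $m'=m\lceil9/\tau\rceil^i$ in the $i$th call. Repeat $m'$ times: draw a cell from $w$, wait for an instance in that cell, and send it to $k$ for training.
>
> *Exploration.* For each cell, send $m$ instances from it to $k$ without training. Return the vector $\hat a$ of sample mean rewards.

The procedure Draw makes a sequence of guesses, whose roles are explained in the analysis.

> **Draw**
>
> 1. Pick $k$ uniformly. For each $l\ne k$, pick two members of $\mathcal C_l$ uniformly with replacement. Let $q$ be the pointwise maximum of these $2(M-1)$ profiles. For $a\in\mathcal C_k$ put $\phi_a=\min\{1,(a-q)_+/\omega\}$.
> 2. Set $v\equiv1$ and pick $i$ uniformly from $\{0,\dots,\lceil1/\eta\rceil-1\}$. Repeat $i$ times: pick $\phi$ uniformly from $\{0\}\cup\{\phi_a:a\in\mathcal C_k\}$ and update
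> $$v\leftarrow(1-\eta)\,v\,(1-\phi/2)+\eta.\tag{1}$$
> 3. Split each group into *strata* $U$ on which $v_U/2<v\le v_U$, where $v_U\in\{1,\frac12,\frac14,\dots\}$. Since $\eta\le v\le1$, there are at most $N'=N\lceil\log_2(2/\eta)\rceil$ strata.
> 4. For each $U$, pick $\hat\mu_U$ uniformly among the multiples of $\zeta=\epsilon/(16MN')$ in $[0,1]$. Pick $j$ uniformly from $\{1,\dots,\lceil14000M\eta^{-2}\log(32n)\rceil\}$.
> 5. For each $U$, draw $m_U=\lceil j\hat\mu_U/v_U\rceil$ cells independently from $\hat p(\cdot\mid U)$, and give each weight $\hat\mu_U/m_U$. Call the resulting measure $W$. Return $k$ and $w=W/W[1]$, or $w=\hat p$ if $W=0$.

### A. Analysis of the regret of PaS

The regret consists of the slots spent before exploitation and the loss of the final assignment. We bound the former first.

Call a probe *accurate* if the model $h$ it leaves in place satisfies
$$w[\pi_h]\ge\max_{h'\in\mathcal H_k}w[\pi_{h'}]-\tau\qquad\text{and}\qquad\|\hat a-\pi_h\|_\infty\le\tau.$$
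For the analysis, let the stream continue beyond slot $T$.

**Lemma 1.** Suppose $\epsilon\ge\Lambda^{-3}$, $S\le T^{1/8}$ and $M\le Q$. Given the past, each probe is accurate with probability at least $1-T^{-2}$. The expected number of slots up to $T$ that precede exploitation is $O(\epsilon T)$.

*Proof.* By Hoeffding's inequality, with probability at least $1-T^{-2}$ the exploration estimates are within $\tau$, and the average reward of every $h'\in\mathcal H_k$ on the $m'$ new instances is within $\tau/4$ of $w[\pi_{h'}]$. Older instances form at most a fraction $\tau/8$ of the training set. The slack in Assumption 1 is at most $\tau/4$. The model is therefore optimal for $w$ up to $2(\tau/4+\tau/8)+\tau/4=\tau$.

Except with probability $\epsilon$, every cell seen in step 1 has probability at least $\epsilon/(ST_0)$. Each wait then has mean at most $ST_0/\epsilon=S^2T^{o(1)}$. There are at most $3Q$ probes. Each needs $ST^{o(1)}$ instances, because without resets $\lceil9/\tau\rceil^{3Q}=\exp(O(\sqrt{\log T}\log\Lambda))$. The expected total is at most $T^{7/8+o(1)}\le\epsilon T$. ∎

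The next three lemmas show that inadequate catalogues are likely to grow. In them we write $p$ for $\hat p$. We fix nonempty catalogues of size at most $n$ and profiles $b_1,\dots,b_M$. All these profiles take values in $[0,1]$ and vary by at most $\omega$ within each group, and we assume
$$p\big[\max_k b_k\big]\ge V(\mathcal C)+\epsilon.\tag{2}$$

**Lemma 2.** There are a choice of $k$ and $q$ in step 1 of Draw and a set $A$ of cells with the following property. Put $\mu=p(A)$, $u=\mu+1/M$ and $\Delta(a)=p[1_A(b_k-a)]$. Then every $a\in\mathcal C_k$ satisfies
$$\Delta(a)\ge\Delta_0:=\epsilon u/2,\tag{3}$$
$$p[1_A(q-a)_+]+p[1_{A^c}(a-q)_+]\le20\Delta(a).\tag{4}$$

*Proof.* Partition the cells into $A_1,\dots,A_M$ so that $b_k=\max_l b_l$ on $A_k$. Let $a_k^\circ$ maximize $p[1_{A_k}a]$ over $\mathcal C_k$, and put
$$\delta_k(a)=p[1_{A_k}(a_k^\circ-a)]\ge0,\qquad \Gamma=V(\mathcal C)-\sum_k p[1_{A_k}a_k^\circ]\ge0.$$
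For tuples $\mathbf a,\mathbf a'\in\prod_k\mathcal C_k$ define $\delta(\mathbf a)=\sum_k\delta_k(a_k)$ and
$$F(\mathbf a,\mathbf a')=\sum_k p\Big[1_{A_k}\big(\max_{l\ne k}a'_l-a_k\big)_+\Big].$$
We claim that
$$F(\mathbf a,\mathbf a')\le4\Gamma+2\delta(\mathbf a)+2\delta(\mathbf a').\tag{5}$$
Let $\tilde a_l$ be $a_l$ or $a_l'$ according to independent fair coins. The definition of $V(\mathcal C)$ gives
$$\sum_k p\big[1_{A_k}(\max_l\tilde a_l-\tilde a_k)\big]\le\Gamma+\delta(\tilde{\mathbf a}).$$
At a cell of $A_k$ the integrand is nonnegative. With probability at least $1/4$ it is at least $(\max_{l\ne k}a_l'-a_k)_+$. Taking expectations proves (5).

Now let $\mathbf c$ maximize $\Psi(\mathbf c)=F(\mathbf a^\circ,\mathbf c)-3\delta(\mathbf c)$. By (5),
$$0\le\Psi(\mathbf a^\circ)\le\Psi(\mathbf c)\le4\Gamma-\delta(\mathbf c),$$
so $\delta(\mathbf c)\le4\Gamma$ and $\Psi(\mathbf c)\le4\Gamma$. Put $q_k=\max_{l\ne k}\max(a_l^\circ,c_l)$. For every tuple $\mathbf a$, (5) gives
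$$\sum_k p[1_{A_k}(q_k-a_k)_+]\le F(\mathbf a,\mathbf a^\circ)+F(\mathbf a,\mathbf c)\le16\Gamma+4\delta(\mathbf a).\tag{6}$$

On $A_i$ with $i\ne k$, let $g_k$ be the maximum of $a_i^\circ$ and the $c_l$ with $l\notin\{i,k\}$. Thus $g_k\le q_k$ on $A_k^c$. As a function of $c_k$ alone, $\Psi$ is a constant plus $p[1_{A_k^c}(c_k-g_k)_+]-3\delta_k(c_k)$. Optimality of $\mathbf c$ therefore yields
$$p[1_{A_k^c}(a_k-q_k)_+]-3\delta_k(a_k)\le p[1_{A_k^c}(c_k-g_k)_+]-3\delta_k(c_k).$$
At a cell of $A_i$, at most one $k\ne i$ has $c_k>g_k$, and for that index $c_k-g_k\le c_k-a_i^\circ$. Hence the right sides sum to at most $\Psi(\mathbf c)$, and
$$\sum_k p[1_{A_k^c}(a_k-q_k)_+]\le4\Gamma+3\delta(\mathbf a).\tag{7}$$

Let $e_k(a)$ be the left side of (4) with $A=A_k$ and $q=q_k$. Put $\Gamma_k=\max_{a\in\mathcal C_k}(e_k(a)-7\delta_k(a))$, which is nonnegative because $\delta_k(a_k^\circ)=0$. Adding (6) and (7) at the maximizing tuple gives $\sum_k\Gamma_k\le20\Gamma$. By (2),
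$$\sum_k p[1_{A_k}(b_k-a_k^\circ)]\ge\Gamma+\epsilon\ge\sum_k\Big(\frac{\Gamma_k}{20}+\frac\epsilon2\Big(p(A_k)+\frac1M\Big)\Big).$$
Choose $k$ whose term on the left is at least its term on the right, and take $A=A_k$ and $q=q_k$. Then $\Delta(a)\ge\Gamma_k/20+\Delta_0+\delta_k(a)$, while $e_k(a)\le\Gamma_k+7\delta_k(a)$. Both claims follow. ∎

Lemma 2 says that $q$ acts as a price. A known profile that competes closely with $b_k$ on $A$ lies mostly above $q$ inside $A$ and mostly below it outside. The update (1) uses such profiles to locate $A$. It combines a Winnow step [16] with a fixed-share step [17].

**Lemma 3.** For some outcome of step 2 of Draw,
$$p[1_{A^c}(1/v-1)]\le4\mu,\tag{8}$$
$$p[1_Av\phi_a]\le2p[1_{A^c}\phi_a]+4\eta\mu\quad\text{for all }a\in\mathcal C_k.\tag{9}$$

*Proof.* At each update choose the admissible $\phi$ maximizing $\frac12p[1_Av\phi]-p[1_{A^c}\phi]$. Call the maximum $G(v)$. It is nonnegative because $\phi=0$ is admissible. The updated function $v'$ satisfies
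$$v'-v\le-v\phi/2+\eta,$$
$$\log\frac{v'}v\ge\log(1-\phi/2)+\log\big(1+\eta(1/v-1)\big)\ge-\phi+\frac\eta2(1/v-1),$$
where we used $0\le\eta(1/v-1)\le1$.

The potential $\Phi(v)=p[1_Av+1_{A^c}\log(1/v)]$ is nonnegative and starts at $\mu$. The two inequalities give
$$G(v)+\frac\eta2\,p[1_{A^c}(1/v-1)]\le\Phi(v)-\Phi(v')+\eta\mu.$$
Average over the first $\lceil1/\eta\rceil$ iterates, starting from $v\equiv1$. For one of them the left side is at most $2\eta\mu$. Both of its terms are nonnegative, which proves (8) and (9). ∎

Draw samples at a rate proportional to $1/v$. By (9) this gives close competitors a small variance. By (8) the extra samples seldom fall outside $A$.

**Lemma 4.** Under (2), Draw returns a test with
$$w[b_k]\ge\max_{a\in\mathcal C_k}w[a]+\epsilon/8\tag{10}$$
with probability at least $\rho$, where
$$\log\frac1\rho=O\Big(\log n\cdot\min\Big\{M+\frac{\log M}\eta,\ \frac{\log M}{\eta^2}\Big\}+N\log\frac2\eta\,\log\frac{2MN}\epsilon\Big).\tag{11}$$

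*Proof.* We call $\log(1/P)$ the *cost* of an event of probability $P$. We begin with the first term of the minimum.

*The guesses.* Suppose Draw picks $k,q,v$ as in Lemmas 2 and 3. Suppose also that each $\hat\mu_U$ is $\mu_U:=p(A\cap U)$ rounded down to a multiple of $\zeta$, and that
$$j=\lceil7000\,\omega\log(32n)/\Delta_0\rceil=O\big(\log n/(\eta u)\big).$$
The choice of $k$ and $q$ costs $O(M\log n)$. The choices of $v$ and $j$ cost $O(\eta^{-1}\log n\log M)$. The $\hat\mu_U$ cost $O(N'\log(1/\zeta))$. All are within (11).

*Landing in $A$.* The event that every sampled cell lies in $A$ costs $\sum_U m_U\log(p(U)/\mu_U)$. If $m_U>0$, then $\mu_U\ge\zeta$ and
$$m_U\le1+j\mu_U+j\mu_U(1/v_U-1).$$
For the second term use the log-sum inequality. For the third use $\mu_U\log(p(U)/\mu_U)\le p(U)-\mu_U$ and (8). The cost is at most
$$N'\log\frac1\zeta+j\mu\log\frac1\mu+4j\mu\le N'\log\frac1\zeta+5ju\log(eM).\tag{12}$$
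Here $\mu\log(1/\mu)\le u\log(eM)$ follows by considering $\mu\ge1/M$ and $\mu<1/M$. This cost is also within (11).

Condition on this event. The samples remain independent, with laws $p(\cdot\mid A\cap U)$. Since $N'\zeta\le\Delta_0/8$,
$$E\,W[b_k-a]\ge\Delta(a)-\Delta_0/8,\qquad W[1]\le\mu.\tag{13}$$

*Concentration.* Fix $a\in\mathcal C_k$ and let $f=a-q$, which varies by at most $2\omega$ on a stratum. If $|f|\ge\omega$ throughout $A\cap U$, its variance there is at most $\omega^2$. Otherwise $|f|\le3\omega$ throughout $U$. In both cases
$$\operatorname{Var}(f\mid A\cap U)\le9\omega^2E\big[\min\{1,|f|/\omega\}\mid A\cap U\big].$$
Each sample in $U$ has weight at most $v_U/j$, and $v_U\le\min\{1,2v\}$ on $U$. Using (9), then (4) and $\epsilon\mu\le2\Delta(a)$, we get
$$\operatorname{Var}W[f]\le\frac{18\omega^2}j\,p\big[1_Av\min\{1,|f|/\omega\}\big]\le\frac{18\omega}j\big(40\Delta(a)+4\epsilon\mu\big)\le\frac{864\,\omega\Delta(a)}j.$$
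The centered summands are bounded by $2\omega/j$. Bernstein's inequality gives
$$P\big(W[f]-E\,W[f]\ge\Delta(a)/2\big)\le e^{-j\Delta(a)/(7000\omega)}\le\frac1{32n}.$$

The centered summands of $W[b_k-q]$ are also bounded by $2\omega/j\le\Delta_0/8$. By part (b) of the Appendix, $W[b_k-q]\ge E\,W[b_k-q]-\Delta_0/8$ with probability at least $1/16$. A union bound and (13) show that, with probability at least $1/32$, every $a\in\mathcal C_k$ satisfies
$$W[b_k-a]\ge\Delta(a)-\frac{\Delta_0}4-\frac{\Delta(a)}2\ge\frac{\Delta_0}4\ge\frac{\epsilon\mu}8.$$
Dividing by $W[1]\le\mu$ gives (10).

*The second term of the minimum.* Keep the guesses of $k$ and of the rounded masses, but take $i=0$ and $j=\lceil32\log(2n)/(\eta^2u)\rceil$. Then $v\equiv1$, so $q$ need not be guessed, and (12) and (13) still hold. Hoeffding's inequality bounds the probability that $W[b_k-a]$ falls $\Delta_0/2$ below its mean by
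$$\exp\big(-j\Delta_0^2/(8\omega^2\mu)\big)\le1/(2n).$$
So (10) has conditional probability at least $1/2$. By (12), the total cost is within (11). ∎

We can now combine the lemmas.

**Theorem 1.** There is an absolute constant $c_0>0$ for which the following holds. Let $\psi=\ell\log M$ if $M\ell\le c_0$, and let $\psi=\sqrt{\ell\log M}$ otherwise. Then
$$R^*(T)=O(T\psi)\ \text{ in case (F)},\qquad R^*(T)=O\Big(T\psi\Big(\frac{\log^2(M\Lambda)}{\Lambda}\Big)^{\alpha/d}\Big)\ \text{ in case (H)}.$$

*Proof.* Take $\eta=\min\{1,K\psi\}$ for a large constant $K$, and set $\epsilon=\eta\omega$.

In case (H) let $\nu=\max\{1,\lfloor(c\Lambda/\log^2(M\Lambda))^{1/d}\rfloor\}$ for a small constant $c$. The groups are the $N=\nu^d$ hypercubes of side $1/\nu$. Put $\omega=1$ if $\nu=1$, and $\omega=\min\{1,2L(\sqrt d/\nu)^\alpha\}$ otherwise. Divide each side of a group into $\lceil\sqrt d(L/\epsilon)^{1/\alpha}\rceil$ parts to form the cells. Then $S=\Lambda^{O(1)}$, and averaging the profiles over cells lowers $V^*$ by at most $\epsilon$.

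In both cases $\epsilon\ge\Lambda^{-3}$, and true and accurately estimated profiles vary by at most $\omega$ within a group. It suffices to prove $R(T)=O(\epsilon T)$.

Suppose first that $K\psi\le1$. The first term of (11) is $O((c_0+1/K)\Lambda)$. If $N=1$, the second term is $O(\eta^{-1}\log M)$ and is absorbed by the first. If $N>1$, it is $O(N\log^2(M\Lambda))=O(c\Lambda)$. The right side of (11) also dominates $\log(2Mn/\epsilon)$. With suitable constants we therefore have
$$Q\ge2Mn/(\rho\epsilon).$$

Let $\hat V$ be the optimal value under $\hat p$, attained by true profiles $b_1,\dots,b_M$. While all probes are accurate, no model is catalogued twice, because two estimates of one profile differ by at most $2\tau$. There are thus at most $Mn$ additions during that time.

Call an iteration of step 3 *open* if all earlier probes were accurate and $V(\mathcal C)\le\hat V-\epsilon$. In an open iteration, with probability at least $\rho/2$, the test satisfies (10) and its probe is accurate. In that event
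$$w[\hat a]\ge w[b_k]-2\tau\ge\max_{a\in\mathcal C_k}w[a]+3\tau,$$
so $\hat a$ is added. The expected number of open iterations is therefore at most $2Mn/\rho$, and all $Q$ iterations are open with probability at most $\epsilon$. Since $V(\mathcal C)$ never decreases, with probability $1-O(\epsilon)$ all probes are accurate and the final catalogues satisfy $V(\mathcal C)>\hat V-\epsilon$.

On this event, step 5 installs models that earn at least $V(\mathcal C)-2\tau$ under $\hat p$ with the chosen assignment. Passing between $\hat p$ and $p$, for both this value and the optimum, loses at most $\|\hat p-p\|_1$. Its expectation is at most $\sqrt{S/T_0}\le\epsilon$. Exploitation thus has regret $O(\epsilon T)$, and Lemma 1 covers the remaining slots.

Finally suppose $K\psi>1$, so that $\epsilon=\omega$. The claim is trivial if $N=1$. Otherwise $M2^N\le Q$, and we replace Draw by the list of all tests $(k,\hat p(\cdot\mid E))$, where $E$ is a union of groups of positive mass. Giving each group to the $b_k$ with the largest average on it loses at most $\omega$. Once the resulting shares have been probed accurately, $V(\mathcal C)\ge\hat V-\omega-4\tau$. The rest of the proof is unchanged. ∎

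### B. Computational complexity of PaS

PaS stores $O(MnS)$ numbers if each catalogue is capped at $n$ entries, which does not affect the analysis. A call to Draw takes time polynomial in $M,n,S$ and $1/\epsilon$. Step 4 examines at most $n^M$ tuples, and $n^M\le e^{c_0\Lambda}$ when $M\ell\le c_0$. In that regime PaS runs in time polynomial in $T$. For larger $M$ we make no efficiency claim.

## V. Lower Bounds

We hide one useful model $b$ among a set $\mathcal D$ of decoy models of classifier 1. Only $b$ depends on a uniformly random sign vector $\sigma$. We first allow profiles in $[-1,1]$ and rescale them later.

**Lemma 5.** For integers $B,r\ge1$ there are two such random systems, each with contexts uniform on at most $8Br$ points, that have the following properties. For every fixed distribution $w$,
$$P\Big(w[b]>\max_{a\in\mathcal D}w[a]-\frac1{64B}\Big)\le e^{-Br/64}.\tag{14}$$
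With probability at least $1/2$, deleting $b$ lowers the optimal value by at least $G$. The parameters are:

- **System I:** any $M\ge2$, at most $B2^{8r}+1$ models per classifier, and $G=1/(8B)$.
- **System II:** any $M\ge B+1$, at most $8B^22^r+1$ models per classifier, and $G=1/(128\sqrt B)$.

*Proof.* *System I.* The contexts form $B$ blocks of size $8r$. Every classifier other than 1 has only the zero profile. The decoys are the indicators of all sets of $r$ contexts that lie in a single block. Put $b(x)=\sigma_x/(2B)$.

Without $b$ the optimal value is $1/(8B)$. With $b$ it is at least $1/(4B)$ whenever at least half of the signs are positive.

Fix $w$ and let $z=\max_{a\in\mathcal D}w[a]\ge1/(8B)$. The event in (14) implies $\sum_xw(x)\sigma_x>3Bz/2$. The $r$ heaviest contexts of each block contribute at most $Bz$ in total. Every other context has weight at most $z/r$, so the squares of those weights sum to at most $8Bz^2/r$. By Hoeffding's inequality, their signed sum exceeds $Bz/2$ with probability at most $e^{-Br/64}$.

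*System II.* The contexts are triples $(l,i,s)$ with $1\le l\le B$, $1\le i\le r$ and $s=\pm1$. They form $J=Br$ pairs indexed by $(l,i)$. For each $\theta\in\{\pm1\}^r$, classifier $l+1$ has a profile equal to $1$ at the contexts $(l,i,\theta_i)$ and to $-1$ elsewhere. Any further classifiers have the constant profile $-1$.

By [19], there is a multiset of at most $8B^2$ vectors $\chi\in\{\pm1\}^B$ whose uniform distribution has unbiased, 4-wise independent coordinates. With bars denoting coordinate averages, the decoys are
$$a(l,i,s)=\tfrac12(\chi_l\theta_i-\bar\chi\bar\theta)$$
for all such $\chi$ and all $\theta$. Let $\gamma=1/(64\sqrt B)$. Put $b(l,i,s)=\gamma$ if $s=\sigma_{l,i}$. The other contexts are called *wrong*, and on them $b=-1$.

In each pair, the classifiers other than 1 earn $1$ on exactly one context and $-1$ on the other. Decoys are constant on pairs and have mean zero. So the optimal value is $1/2$ without $b$ and at least $1/2+\gamma/2$ with it.

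Fix $w$ and let $\xi_{l,i}$ be the mass of pair $(l,i)$ minus $1/J$. Then $w[a]=\frac12\sum_{l,i}\xi_{l,i}\chi_l\theta_i$. Maximize over $\theta$, average over $\chi$, and apply part (a) of the Appendix:
$$\max_{a\in\mathcal D}w[a]\ge\frac1{2\sqrt3}\sum_i\|\xi_{\cdot,i}\|_2\ge\frac{\|\xi\|_1}{4\sqrt B}.$$
Also $w[b]\le\gamma-w(\text{wrong})$. The event in (14) therefore requires both $\|\xi\|_1<1/8$ and $w(\text{wrong})<1/32$.

Under the first condition, at least $J/2$ pairs have mass at least $1/(2J)$. In each such pair the heavier context has mass at least $1/(4J)$, and it is wrong independently with probability $1/2$. The second condition requires fewer than a quarter of these contexts to be wrong. By Hoeffding's inequality this has probability at most $e^{-J/16}$. ∎

**Theorem 2.** Let $\Lambda^3\le n\le e^\Lambda$. In case (F) with $S\ge2056\Lambda$,
$$R^*(T)=\Omega(T\ell)\quad\text{for all }M\ge2,\qquad R^*(T)=\Omega(T\sqrt\ell)\quad\text{if }M\ell\ge c_1,$$
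where $c_1$ is an absolute constant. In case (H) both bounds hold with an additional factor $\Lambda^{-\alpha/d}$.

*Proof.* Take $r=\lfloor(\log_2n)/16\rfloor$ and $B=\lceil256\Lambda/r\rceil=\Theta(1/\ell)$. Then $256\Lambda\le Br\le257\Lambda$. For large $T$ we have $B\le\Lambda\le n^{1/3}$, so both systems have at most $n$ models per classifier. Use System I for the first bound. Use System II for the second, choosing $c_1$ so that $M\ge B+1$.

Turn each profile $a$ into the accuracy $(1+\omega a)/2$. In case (F) take $\omega=1$. In case (H) place the contexts on a grid of spacing $g=1/\lceil(8Br)^{1/d}\rceil$, and take $\omega=\min\{1,Lg^\alpha\}=\Theta(\Lambda^{-\alpha/d})$. An accuracy $\pi$ on the grid extends to a Hölder function by $x\mapsto\min\{1,\min_{x'}(\pi(x')+L\|x-x'\|^\alpha)\}$.

Labels are fair bits. The data determine the predictions of all models, which are independently correct with the prescribed probabilities. Classifiers other than 1 choose an empirically best model. Classifier 1 chooses an empirically best decoy, unless $b$ beats it by more than $4\sqrt{(\log T)/m}$ on its $m\ge1$ training instances. Ties are broken in a fixed order. Assumption 1 holds.

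Couple the real run with a *blind* run in which classifier 1 always chooses the best decoy. The runs agree until $b$ is first chosen. Everything the router sees in the blind run is independent of $\sigma$.

List the instances on which classifier 1 is trained in the blind run. Each is selected before its rewards are revealed, so the centered rewards of every model form a martingale difference sequence. Every training set is a block of consecutive entries in this list. Apply the Azuma–Hoeffding inequality with a union bound over $n$ models and $T^2$ blocks. With probability $1-o(1)$, on every block of any length $m$, each model's centered rewards average at most $2\sqrt{(\log T)/m}$ in absolute value. Choosing $b$ then requires
$$w[b]>\max_{a\in\mathcal D}w[a],\tag{15}$$
where $w$ is the empirical context distribution of the training set.

With resets there are at most $T$ such distributions, all independent of $\sigma$. By (14), the probability that (15) ever holds is at most $Te^{-4\Lambda}=o(1)$.

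Without resets the training sets are nested. Put $\kappa=1/(128B)$ and call the sizes $\lceil(1+\kappa)^i\rceil$, $i\ge0$, checkpoints. For each size $m$ there is a checkpoint $m'$ with $m/(1+\kappa)\le m'\le m$. Since $|b-a|\le2$, (15) at size $m$ implies the event in (14) at size $m'$. There are at most $1+256B\log T$ checkpoints up to $T$, so the probability is again $o(1)$.

The current models are fixed before $x_t$ arrives. Given the past, the expected regret of a slot is therefore nonnegative. If $b$ is not in place, it is at least the value lost by deleting $b$. Averaging over $\sigma$ gives regret at least $(1/2-o(1))\,T\omega G/2$, and some $\sigma$ attains this average. ∎

Theorems 1 and 2 establish Table I. In particular, for fixed $M$ in case (F), under the conditions of Theorem 2,
$$R^*(T)=\Theta\Big(\frac{T\log n}{\log T}\Big)\ \text{ with resets},\qquad R^*(T)=\Theta\Big(\frac{T\log n}{\log\log T}\Big)\ \text{ without}.$$
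Without resets, $\log T$ models and $O(\log\log T)$ contexts already force linear regret.

The same arguments determine a query complexity for XOS welfare maximization. Suppose $p$ is known, and a query $(k,w)$ returns a profile maximizing $w[a]$ among the at most $n$ profiles of classifier $k$. The value of a partition is $\sum_k\max_a p[1_{A_k}a]$, where the $k$th maximum is over those profiles.

**Corollary 1.** For small $\epsilon$ and $n\ge\epsilon^{-5}$, the worst-case number of queries needed to find an $\epsilon$-optimal partition with probability $3/4$ lies between
$$n^{\Omega(\min\{M+1/\epsilon,\ 1/\epsilon^2\})}\quad\text{and}\quad n^{O(\min\{M+(\log M)/\epsilon,\ (\log M)/\epsilon^2\})}.$$

*Proof.* For the upper bound, run steps 2–4 of PaS with exact answers, $N=\omega=1$ and $Q=\lceil4Mn/\rho\rceil$.

For the lower bound keep $r=\lfloor(\log_2n)/16\rfloor$. Use System I with $B=\lfloor1/(17\epsilon)\rfloor$ and System II with $B=\min\{M-1,\lfloor(257\epsilon)^{-2}\rfloor\}$. Rescale to $[0,1]$ and break ties in favor of decoys. With probability at least $1/2$, deleting $b$ loses more than $\epsilon$. In that case an $\epsilon$-optimal partition makes $b$ the strict best response to the share of classifier 1. Count this share as one more query. By (14) and the blind coupling, success with probability $3/4$ needs at least $e^{Br/64}/4-1$ queries. ∎

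Polynomial rates also fail when there is no noise, a perfect specialization exists, and the router can replay data.

**Theorem 3.** There are systems with $V^*=1$ and two exact empirical risk minimizers, each with $O(\log T)$ models, for which every router has worst-case regret $\Omega(T/\log^2T)$. This holds even if, before every slot, the router may replace each training set by any multiset of past labeled instances.

*Proof.* Let the contexts be uniform on a $B\times B$ grid with $B=\lceil3\log_2T\rceil$, and let $A$ be a uniformly random subset of the grid. For each row, classifier 1 has a decoy that errs exactly on that row. It also has a model that is correct exactly on $A$. Classifier 2 is defined in the same way with columns and $A^c$. Ties favor decoys.

For a training distribution $w$, classifier 1 leaves its decoys only if $w(A^c)$ is smaller than the mass of every row. Then at most one row has half or more of its mass outside $A$. For fixed $w$, rows have that property independently, each with probability at least $1/2$. The event thus has probability at most $(B+1)2^{-B}$, and the same holds for classifier 2.

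By the blind coupling and a union bound over $2T$ training sets, both classifiers hold decoys throughout with probability $1-o(1)$. A row decoy and a column decoy share an error on one context, which has probability $B^{-2}$. ∎

## VI. Conclusion

A router can bring black-box classifiers to their best specialization, but in the worst case only at a logarithmic rate, and only at a doubly logarithmic rate if it cannot reset them. We determined these rates up to constants for a fixed number of classifiers and finitely many contexts. Factors of $\log M$ remain in general, and factors of $\log\Lambda$ remain under Hölder continuity. Our upper bounds assume i.i.d. instances and have large constants. It remains to treat arbitrary context arrivals and to identify the model classes for which polynomial rates return.

## Appendix: Two Fourth Moment Bounds

These are standard uses of the fourth moment method [18]. For a nonzero random variable $Y$, Hölder's inequality gives
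$$E|Y|\ge(EY^2)^{3/2}/(EY^4)^{1/2}.$$

**(a)** *If the $\chi_l$ are unbiased, 4-wise independent signs, then $E|\sum_l\xi_l\chi_l|\ge\|\xi\|_2/\sqrt3$.*

*Proof.* The second moment is $\|\xi\|_2^2$ and the fourth is at most $3\|\xi\|_2^4$. ∎

**(b)** *If $Y$ is a sum of independent centered variables bounded in absolute value by $\beta>0$, then $P(Y\ge-\beta)\ge1/16$.*

*Proof.* Let $s^2=EY^2$. If $s\le\beta$, Cantelli's inequality gives probability at least $1/2$. Otherwise $EY^4\le3s^4+\beta^2s^2\le4s^4$, so $EY_+=E|Y|/2\ge s/4$. By Cauchy–Schwarz, $EY_+\le s\sqrt{P(Y>0)}$. ∎

## References

[1] C. Tekin and M. van der Schaar, "Distributed online Big Data classification using context information," arXiv:1307.0781, 2013.

[2] C. Tekin and M. van der Schaar, "Distributed online learning via cooperative contextual bandits," *IEEE Trans. Signal Process.*, 2015.

[3] A. Agarwal, H. Luo, B. Neyshabur and R. Schapire, "Corralling a band of bandit algorithms," *COLT*, 2017.

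[4] A. Singla, H. Hassani and A. Krause, "Learning to use learners' advice," arXiv:1702.04825, 2017.

[5] H. Kao, C.-Y. Wei and V. Subramanian, "Decentralized cooperative reinforcement learning with hierarchical information structure," *ALT*, 2022.

[6] I-H. Hou, "Distributed no-regret learning for multi-stage systems with end-to-end bandit feedback," *MobiHoc*, 2024.

[7] R. Jacobs, M. Jordan, S. Nowlan and G. Hinton, "Adaptive mixtures of local experts," *Neural Computation*, 1991.

[8] E. Eban, A. Birnbaum, S. Shalev-Shwartz and A. Globerson, "Learning the experts for online sequence prediction," *ICML*, 2012.

[9] A. Ghosh, J. Chung, D. Yin and K. Ramchandran, "An efficient framework for clustered federated learning," *NeurIPS*, 2020.

[10] A. Makkuva, S. Oh, S. Kannan and P. Viswanath, "Breaking the gridlock in mixture-of-experts: Consistent and efficient algorithms," *ICML*, 2019.

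[11] J. Kleinberg, C. Papadimitriou and P. Raghavan, "Segmentation problems," *J. ACM*, 2004.

[12] S. Arora, D. Karger and M. Karpinski, "Polynomial time approximation schemes for dense instances of NP-hard problems," *J. Comput. Syst. Sci.*, 1999.

[13] S. Dobzinski, N. Nisan and M. Schapira, "Approximation algorithms for combinatorial auctions with complement-free bidders," *Math. Oper. Res.*, 2010.

[14] V. Mirrokni, M. Schapira and J. Vondrák, "Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions," *EC*, 2008.

[15] Y. Filmus, Y. Kawase, Y. Kobayashi and Y. Yamaguchi, "Tight approximation for unconstrained XOS maximization," *Math. Oper. Res.*, 2021.

[16] N. Littlestone, "Learning quickly when irrelevant attributes abound," *Machine Learning*, 1988.

[17] M. Herbster and M. Warmuth, "Tracking the best expert," *Machine Learning*, 1998.

[18] B. Berger, "The fourth moment method," *SIAM J. Comput.*, 1997.

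[19] N. Alon, L. Babai and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *J. Algorithms*, 1986.

[20] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.
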